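\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\epsilon}

\title{Bit Precision of Syndrome Decoding\\ via Lagrange Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  This paper gives a short, self-contained proof of the bit precision
  theorem of Ardestanizadeh, Cheraghchi and Shokrollahi. The theorem
  concerns a $k$-sparse signal of length $n$ and dynamic range at most
  $2^\ell$, measured by $2k$ rows of the Vandermonde matrix on the
  $n$th roots of unity. It asserts that syndrome decoding finds the
  exact support, and the values within $\ell$ bits, from
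  $O(\ell+k\log\frac nk)$ accurate bits per measurement. Our proof
  applies one elementary bound on Lagrange polynomials three times. It
  needs no matrix perturbation theory, and no separate treatment of
  signals with fewer than $k$ nonzero entries. It also yields the
  explicit bound $\ell+2k\log\frac{en}{k}+2\log(k+1)$. Finally, a
  standard example shows that for $\ell\ge 2k-3$ no decoder can save
  more than $3\log\frac nk+O(k)$ of these bits.
\end{abstract}

\section{Introduction}

Compressed sensing asks for the recovery of a vector $x$ of length $n$
that is $k$-sparse, i.e., has at most $k$ nonzero entries, from a few
linear measurements. A classical choice is to measure the $2k$
\emph{syndromes}
\begin{equation}\label{syndromes}
  y_r=\sum_{j=1}^n x_j a_j^r, \qquad 0\le r<2k,
\end{equation}
where $a_j:=\omega^j$ and $\omega:=\exp(2\pi\sqrt{-1}/n)$. Every
polynomial $h(t)=h_0+h_1t+\cdots+h_kt^k$ that satisfies
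\begin{equation}\label{exact}
  \sum_{s=0}^k h_s\, y_{r+s}=0, \qquad 0\le r<k,
\end{equation}
vanishes at each $a_j$ with $x_j\ne0$. A nonzero solution therefore
confines the support to $k$ positions, and a second linear system gives
the values. This is Prony's method, known in coding theory as
\emph{syndrome decoding} of Reed--Solomon codes \cite{Roth}. Ak\c{c}akaya
and Tarokh \cite{AT} applied it to compressed sensing.

A digital system only has finitely many bits of each syndrome.
Ardestanizadeh, Cheraghchi and Shokrollahi \cite[Theorem~1]{ACS} stated
that $O(\ell+k\log\frac nk)$ bits suffice when the dynamic range of $x$
is at most $2^\ell$. Their proof, given as a sketch, shows that the
computed polynomial is close to an exact one. It uses a perturbation
theorem for linear systems, a factorization of the syndrome matrix, and
bounds on condition numbers. An unknown support size is dealt with in a
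footnote, by trying all sizes.

Closely related questions have been studied under the name of
\emph{super-resolution}. Lower bounds on the singular values of Fourier
submatrices \cite{DN,LL} show that noisy measurements nearly determine a
sparse signal, but the decoder this provides is a search over all
supports. Katz, Diab and Batenkov \cite{KDB} obtain sharp rates for
Prony's method itself, with a fixed and known number of nodes, from an
expansion in compound matrices and Rouch\'e's theorem. Fan and Li
\cite{FL} analyze a regularized version for probability measures, using
Schur polynomials and an inequality between moments and transportation
distance. For the subspace method ESPRIT, see \cite{LLF,HL}. The last
four works allow nodes off the grid, which is a harder setting than ours.

The contribution of this paper is a proof of the theorem of \cite{ACS},
for the syndrome decoder, that uses only Lagrange interpolation and the
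triangle inequality. Interpolation on the true support shows that the
computed polynomial $h$ is small there. Interpolation on $k+1$ points
shows that $h$ cannot be that small at all of them. So the $k$ points
where $|h|$ is smallest include the support, and interpolation on these
points returns the values.

The ingredients have well-known precedents. Our only lemma is Gautschi's
estimate \cite{Gautschi} specialized to roots of unity
(cf.\ \cite[Lemma~3.3]{LZ}), and we prove it in full. Step~1 below is a
quantitative form of the textbook argument for \eqref{exact}. The idea
of not comparing the computed polynomial with the exact one appears in
\cite{FL}. Liu and Zhang \cite[Corollary~3.7]{LZ} use a form of the
fact that a polynomial of degree $k$ cannot be small at $k+1$ separated
points. Locating errors at the smallest values of $|h|$ is customary for
quantized DFT codes (see, e.g., \cite{RG}), and pruning a superset of
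the support is the strategy of \cite{DNN}. What we add is the
observation that these ideas combine into a complete proof with no
further machinery.

Section~\ref{conditioning} explains why we avoid condition numbers.
Section~\ref{definition} specifies the decoder and states the theorem,
and Section~\ref{stability} contains the entire proof. In
Section~\ref{lower} we compare the result with a lower bound that holds
for every decoder.

\section{The Role of Conditioning}\label{conditioning}

An argument that follows the coefficients of $h$ under perturbation meets
two obstacles. The first is that the Vandermonde matrices involved can be
badly conditioned.

\begin{example}
  Let $V$ be the $2\times2$ Vandermonde matrix with nodes $1$ and
  $\omega$. Its columns have length $\sqrt2$, and it maps $(1,-1)^\top$
  to $(0,1-\omega)^\top$. Its Euclidean condition number is thus at least
  $2/|1-\omega|\ge n/\pi$.
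\end{example}

In particular, the bound $\sqrt{2k}$ quoted in \cite[Lemma~1]{ACS} does
not hold for arbitrary nodes on the unit circle, so the sketch given
there needs a repair. The second obstacle would remain after such a
repair. When $x$ has fewer than $k$ nonzero entries, the system
\eqref{exact} loses rank, and the noise decides which solution is found.

\begin{example}
  Let $k=2$, and let $x_n=1$ be the only nonzero entry of $x$, so that
  every $y_r$ equals $1$. Replace $y_r$ by $1+\delta c^r$, where
  $\delta>0$, $|c|=1$ and $c\ne1$. Then \eqref{exact} reads
  $h(1)+\delta c^r h(c)=0$ for $r=0,1$, which forces $h$ to be a multiple
  of $(t-1)(t-c)$. However small $\delta$ is, the noise can put the
  second root anywhere else on the circle.
\end{example}

In this example the coefficients of $h$ are unstable, but its value on
the support is still zero. We will therefore estimate values only.

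\section{Problem Definition and Main Result}\label{definition}

Let $1\le k\le n/2$, and let $A=(a_j^r)$ be the $2k\times n$ matrix in
\eqref{syndromes}, so that $y=Ax$. Logarithms are to base $2$. We use the
notions of precision and dynamic range from \cite{ACS}.

\begin{defn}\label{precision}
  A vector $\hat v$ approximates $v$ \emph{within $b$ bits} if
  $\|\hat v-v\|_\infty<2^{-b}\|v\|_\infty$.
\end{defn}

\begin{defn}
  A nonzero vector $x$ has \emph{dynamic range at most $2^\ell$} if
  $|x_j|\ge2^{-\ell}\|x\|_\infty$ whenever $x_j\ne0$.
\end{defn}

The decoder receives $k$, $\ell\ge0$, and an approximation $\hat y$ of
$y$. It is not told the size of the support. As in \cite{ACS}, its own
arithmetic is exact. It proceeds as follows.

\begin{enumerate}
\item Find any nonzero polynomial $h(t)=\sum_{s=0}^k h_st^s$ with
  \begin{equation}\label{hankel}
    \sum_{s=0}^k h_s\,\hat y_{r+s}=0, \qquad 0\le r<k.
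  \end{equation}
  One exists, since there are $k$ equations in $k+1$ unknowns.
\item Let $T$ consist of the $k$ indices $j$ with the smallest
  $|h(a_j)|$, breaking ties arbitrarily.
\item Find the unique $z\in\C^n$ that vanishes outside $T$ and solves the
  Vandermonde system
  \begin{equation}\label{values}
    \sum_{j\in T}z_ja_j^r=\hat y_r, \qquad 0\le r<k.
  \end{equation}
  Output the vector $\hat x$ obtained by setting to zero all entries of
  $z$ of magnitude less than $2^{-\ell-1}\|z\|_\infty$.
\end{enumerate}

This is the syndrome decoder of \cite{ACS}, with the coefficients of $h$
listed in reverse order and with explicit rules for deciding which
numbers count as zero. Gaussian elimination and direct evaluation carry
it out in $O(k^3+nk)$ operations.

\begin{thm}\label{main}
  Let $x\in\C^n$ be a nonzero $k$-sparse signal with dynamic range at
  most $2^\ell$. Suppose that $\hat y$ approximates $Ax$ within $b$ bits,
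  where
  \[
  b\ \ge\ \ell+2k\log\frac{en}{k}+2\log(k+1).
  \]
  Then $\hat x$ has the same support as $x$ and approximates $x$ within
  $\ell$ bits.
\end{thm}

Since $n/k\ge2$, the required precision is $O(\ell+k\log\frac nk)$, as
asserted in \cite[Theorem~1]{ACS}.

\begin{remark}
  If $x$ is real, the conclusion also holds for the real part of
  $\hat x$, because the error is smaller than every nonzero $|x_j|$.
  Applying the theorem and the decoder with $2\ell$ in place of $\ell$
  gives the entrywise guarantee $|\hat x_j-x_j|<2^{-\ell}|x_j|$ on the
  support, at the cost of $\ell$ more bits.
\end{remark}

\section{Proof of Theorem~\ref{main}}\label{stability}

We first bound the Lagrange polynomials, and then use the bound once in
each of three steps.

For a polynomial $p(t)=\sum_r p_rt^r$, write $\|p\|:=\sum_r|p_r|$. This
norm satisfies $\|pq\|\le\|p\|\,\|q\|$. For
$j\in U\subseteq\{1,\dots,n\}$, let
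\[
L_{U,j}(t):=\prod_{i\in U\setminus\{j\}}\frac{t-a_i}{a_j-a_i}.
\]
This polynomial has degree $|U|-1$, equals $1$ at $a_j$, and vanishes at
the other $a_i$ with $i\in U$. Put $B:=n^k/k!=\prod_{r=1}^k(n/r)$, and
note that $2\le B\le(en/k)^k$.

\begin{lem}\label{lagrange}
  If $|U|\le k+1$, then $\|L_{U,j}\|\le B$.
\end{lem}

\begin{IEEEproof}
  Two $n$th roots of unity that are $d\le n/2$ steps apart have distance
  $2\sin(\pi d/n)\ge4d/n$. At most $2d$ other roots lie within $d$ steps
  of $a_j$. Hence the $r$th nearest to $a_j$ of the points $a_i$,
  $i\in U\setminus\{j\}$, is at least $r/2$ steps away, and so at
  distance at least $2r/n$. Its factor in $L_{U,j}$ has norm
  $2/|a_j-a_i|\le n/r$. Multiplying over $1\le r<|U|$ gives the claim.
\end{IEEEproof}

Let $S$ be the support of $x$ and let $\eps:=\|\hat y-y\|_\infty$. By
scaling, we may assume that $\|x\|_\infty=1$ and $\|h\|=1$. Then
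$\|y\|_\infty\le k$, so $\eps<k2^{-b}$, and the assumption on $b$ gives
\begin{equation}\label{small}
  (k+1)B^2\eps<2^{-\ell}.
\end{equation}
For a polynomial $p$ of degree less than $2k$, define
$Y(p):=\sum_rp_r\hat y_r$. By \eqref{syndromes} we have
$\sum_rp_ry_r=\sum_{i\in S}x_ip(a_i)$, and therefore
\begin{equation}\label{test}
  \Bigl|\,Y(p)-\sum_{i\in S}x_i\,p(a_i)\Bigr|\le\eps\|p\|.
\end{equation}

{\it Step~1: $h$ is small on $S$.} The equations \eqref{hankel} say that
$Y(t^rh)=0$ for $0\le r<k$. Thus $Y(qh)=0$ for every polynomial $q$ of
degree less than $k$. For $j\in S$, taking $p=L_{S,j}\,h$ in \eqref{test}
yields
\begin{equation}\label{onsupport}
  |x_j|\,|h(a_j)|\le B\eps.
\end{equation}

{\it Step~2: $T$ contains $S$.} Suppose that $j\in S\setminus T$, and let
$U:=T\cup\{j\}$. Since $|U|=k+1>\deg h$, we have
$h=\sum_{i\in U}h(a_i)L_{U,i}$. The choice of $T$ ensures that
$|h(a_i)|\le|h(a_j)|$ for all $i\in U$, so
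\[
1=\|h\|\le(k+1)B\,|h(a_j)|.
\]
Multiplying by $|x_j|$ and using \eqref{onsupport} and \eqref{small}, we
get $|x_j|\le(k+1)B^2\eps<2^{-\ell}$. This contradicts the bound on the
dynamic range.

{\it Step~3: The output is correct.} The equations \eqref{values} say
that $Y(p)=\sum_{i\in T}z_ip(a_i)$ whenever $\deg p<k$. In particular,
$z_j=Y(L_{T,j})$ for $j\in T$. Since $S\subseteq T$, taking $p=L_{T,j}$
in \eqref{test} gives $|z_j-x_j|\le B\eps$. Both $z$ and $x$ vanish
outside $T$, so by \eqref{small} and $(k+1)B\ge4$,
\[
\|z-x\|_\infty\le B\eps<\tfrac14\,2^{-\ell}.
\]
It follows that $\frac34<\|z\|_\infty<\frac54$, and the decoder's
threshold lies between $\frac382^{-\ell}$ and $\frac582^{-\ell}$. The
magnitudes $|z_j|$ are above $\frac342^{-\ell}$ on $S$ and below
$\frac142^{-\ell}$ elsewhere. Hence exactly the entries in $S$ are kept,
and $\|\hat x-x\|_\infty<2^{-\ell}$. Theorem~\ref{main} is proved.
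\hfill$\blacksquare$

\section{A Lower Bound on Precision}\label{lower}

The estimates in the last section are crude, but they lose little. To see
this we use finite differences, the standard source of lower bounds in
super-resolution (cf.\ \cite{Donoho,DN,LL}).

\begin{prop}\label{necessary}
  Let $k\ge2$ and $\ell\ge2k-3$. Suppose that some decoder finds the
  support of every nonzero $k$-sparse $x\in\R^n$ of dynamic range at most
  $2^\ell$ from every approximation of $Ax$ within $b$ bits. Then
  \[
  b>\ell+(2k-3)\log\frac{n}{4\pi k}.
  \]
\end{prop}

\begin{IEEEproof}
  Let $d:=2k-3$. Define $x$ and $x'$ by $x_n=x'_n=1$, by
  $x_{i+1}=2^{-\ell}\binom di$ for even $i\in\{0,\dots,d\}$, and by
  $x'_{i+1}=2^{-\ell}\binom di$ for odd $i\in\{0,\dots,d\}$, with all
  other entries zero. The two vectors are $k$-sparse and have different
  supports. Their dynamic range is at most $2^\ell$, since
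  $1\le\binom di\le2^\ell$. For $0\le r<2k$, the binomial theorem gives
  \[
  |(Ax-Ax')_r|=2^{-\ell}|1-\omega^r|^d
  <2^{-\ell}\Bigl(\frac{4\pi k}{n}\Bigr)^d.
  \]
  Moreover, $(Ax)_0\ge1$ and $(Ax')_0\ge1$. If $b$ violated the stated
  bound, then $Ax'$ would approximate both $Ax$ and $Ax'$ within $b$
  bits, and the decoder would fail for one of the two signals.
\end{IEEEproof}

For these parameters, the bounds of Theorem~\ref{main} and
Proposition~\ref{necessary} differ by $3\log\frac nk+O(k)$ bits per
measurement. When both $k$ and $n/k$ are large, syndrome decoding thus
needs essentially no more precision than the best possible decoder for
the same matrix.

\end{document}
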